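# Where the Model-based Bootstrap Can Fail: Controlled Markov Chains under Arbitrary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-based bootstrap for a finite controlled Markov chain is known to be consistent when the behavior policy mixes and the visit frequencies converge to constants. Learning algorithms need have neither property. We fix an arbitrary history-dependent policy and determine how large the set of transition kernels at which the bootstrap fails can be. Kernels with a non-classical limit law lie on countably many hypersurfaces. When the visit counts grow linearly, a limit with $k$ non-Gaussian directions requires codimension $k$. Under the same growth, but without any limit law, the sets on which some policy causes persistent failure are exactly the countable unions of porous sets. At almost every kernel, provided only that every state–action pair is visited infinitely often, value intervals reported each time their variance halves cover with exactly the nominal frequency. For reports at doubling sample sizes under linear exploration, a frequency error of $\varepsilon$ requires Hausdorff codimension of order $\varepsilon^2$, up to a logarithm. The matching constructions work in every communicating model with an idle action, including RiverSwim.

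## 1 Introduction

Since Efron (1979), the attraction of the bootstrap has been that it spares the analyst from deriving a sampling distribution. In offline reinforcement learning (RL) that derivation is especially hard, because the behavior policy is unknown and may have been learning while it acted. Su, Banerjee and Klabjan (2026) proposed a bootstrap that replaces this policy by a fitted stationary one. They proved consistency under a return-time bound, a mixing bound and a positive limiting occupation measure.

Those conditions force the visit frequencies to converge to constants. Common learning rules violate this: when two actions tie, the frequencies can remain random and the estimation error can be non-Gaussian (Zhang, Janson and Murphy, 2020). Validity for every policy in every environment is therefore too much to ask. We fix an arbitrary policy and ask in which environments the bootstrap can fail.

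Let $(X_i,A_i)_{i\ge0}$ be a controlled Markov chain (CMC) with finite state space $\mathcal S$, finite action space $\mathcal A$ and a fixed initial state. Write $j=(s,a)$ for a state–action pair, $d=|\mathcal S||\mathcal A|$, and $M_{jt}$ for the probability that pair $j$ leads to state $t$. Among the first $n$ transitions, let $N_{jt}$ count those from $j$ to $t$. Put $N_j=\sum_tN_{jt}$ and $N_s=\sum_aN_{(s,a)}$. The fitted kernel and policy are $\hat M_{jt}=N_{jt}/N_j$ and $\hat\pi_b(a\mid s)=N_{(s,a)}/N_s$.

**Model-based bootstrap.** The procedure simulates $n$ transitions from $(\hat M,\hat\pi_b)$ and recomputes the counts $N^*$ and the estimate $\hat M^*$. Solving the Bellman equations under $\hat M^*$ gives confidence intervals for offline policy evaluation (OPE) and optimal policy recovery (OPR). We leave the procedure unchanged and use its exact quantiles.

Our contributions hold for every behavior policy.

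- **Non-classical limits lie on hypersurfaces.** Theorem 1 shows that the geometry of ties is universal. The kernels at which a non-classical limit law exists lie on countably many hypersurfaces, even if different pairs are visited at different rates. With linear rates, $k$ non-Gaussian directions require codimension $k$. The resulting distortion is controlled by $k$, however large the model is (Proposition 2).
- **A characterization of persistent failure.** Without a limit law, failure sets can be fractal. Under linear exploration, Theorem 2 identifies them exactly as the $\sigma$-porous sets.
- **Calibration for OPE and OPR.** Theorem 3 shows that, at almost every kernel, successive intervals along a single trajectory cover with the nominal frequency. It needs no mixing, no limit law and no exploration rate. Under linear exploration it also bounds the Hausdorff dimension of the exceptional set.

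Section 2 discusses earlier work, Section 3 states the results, Section 4 shows that they are sharp, and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

The bootstrap theory of Su et al. (2026) builds on their central limit theorem for CMCs (Su et al., 2025). Wang et al. (2026) treat finite-horizon models with a fixed behavior policy. Bouzebda and Trevezas (2026) characterize bootstrap validity for stationary means of uncontrolled countable chains.

For adaptively collected data, the usual route to normality is the stability condition of Lai and Wei (1982), under which the counts are asymptotically deterministic. It has been verified one algorithm at a time (Khamaru and Zhang, 2024; Yan and Zhong, 2026; Halder et al., 2026). In adaptive linear models without such a condition, the worst-case error of a scalar estimate grows with the dimension (see Lin et al., 2023).

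The closest precedents say that failure is rare in measure or in category.

- Woodroofe (1989) showed that coverage in sequentially designed linear models is asymptotically correct after averaging over a smooth prior.
- Locally asymptotically quadratic families are, under convergence conditions, mixed normal at almost every parameter (Davies, 1985; Jeganathan, 1995; Le Cam and Yang, 2000). Lemma 3 and Proposition 1 below are versions of that principle.
- For independent data, Beran (1997) and Putter and van Zwet (1996) confine bootstrap failure to null sets and meager sets, respectively.

To our knowledge, the hypersurface structure, the characterization by porosity and the dimension bounds are new.

We also borrow four techniques. The comparison of rescaled functions at nearby points follows Del Nin (2021). Sorting points by their directions of invariance is standard in geometric measure theory (White, 1997). The proof of Theorem 3 starts from Bayesian embedding and calibration (Sternby, 1977; Dawid, 1982). Proposition 2 uses the method of mixtures (de la Peña, Klass and Lai, 2004).

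**Open problems.** This literature leaves two questions. **(i)** Must every adaptive policy fail in the way the known examples do, on surfaces such as ties? **(ii)** What guarantee survives when nothing is known about the convergence of the policy?

## 3 Main Theoretical Results

Fix a nonempty set $\mathcal S_j$ of possible successors for each pair $j$. Let $\Theta$ be the set of kernels with exactly these supports. Dropping one entry from each row identifies $\Theta$ with a bounded open subset of $\mathbb R^D$, where $D=\sum_j(|\mathcal S_j|-1)\ge1$. Measure and dimension refer to these coordinates, so sparse models are covered.

A *policy* is any rule that chooses $A_i$ from the history and an independent random seed. The same policy is run under every $M\in\Theta$, giving laws $P_M$. The $\sigma$-field $\mathcal F_n$ contains the seed and the first $n$ transitions.

In the retained coordinates, let $\Sigma_j(M)=\operatorname{diag}(M_j)-M_jM_j^\top$. Define the information matrix and the standardized error by
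$$
J_M(p)=\bigoplus_j p_j\Sigma_j(M)^{-1},\qquad Z_n(M)=J_M(N)^{1/2}(\hat M-M),
$$
where $N=(N_j)_j$. Thus $|Z_n(M)|^2$ is Pearson's statistic. The bootstrap version is $Z_n^*=J_{\hat M}(N^*)^{1/2}(\hat M^*-\hat M)$. Conventions for zero counts play no role in the limits below.

Fix $\alpha\in(0,1)$, and let $z_\alpha$ be the $1-\alpha/2$ normal quantile. The bootstrap confidence region is $\mathcal R_n=\{M:|Z_n(M)|^2\le q_n^*\}$, where $q_n^*$ is the $1-\alpha$ quantile of $|Z_n^*|^2$.

Let $\psi(M)$ be a coordinate of $V_\pi$, $Q_\pi$, $V_\star$ or $Q_\star$, for known rewards and discount factor. Let $\mathcal I_n$ be its percentile, pivot or Wald interval. Put
$$
v_j=\nabla_j\psi^\top\Sigma_j\nabla_j\psi,\qquad \hat\sigma_n^2=\sum_jv_j(\hat M)/N_j .
$$

### 3.1 Definitions and Assumptions

**Definition 1 (Regular kernel).** A kernel $M$ is *regular* if $\psi$ is smooth near $M$, each $v_j$ is either positive at $M$ or identically zero near $M$, and some $v_j(M)$ is positive. We set $\hat\sigma_n=0$ when $\hat M$ is not regular or a count is zero.

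The function $\psi$ is a maximum of finitely many rational functions. Hence, outside the zero set of a nonzero polynomial, either $M$ is regular or $\psi$ is locally constant.

*Rates* are positive nondecreasing sequences $a_j(n)\to\infty$ with $a_j(n+1)/a_j(n)\to1$, such as $n$ or $\log(n+1)$. They are *linear* if $a_j(n)=n$ for all $j$. Write $p_n=(N_j/a_j(n))_j$.

**Definition 2 (Limit law and defect).** A kernel $M$ *has a limit law* if, under $P_M$, the pair $(Z_n(M),p_n)$ converges in distribution to some $(Z,p)$ in $\mathbb R^D\times(0,\infty)^d$.

For a subspace $V\subset\mathbb R^D$, let $Z^\parallel$ be the projection of $Z$ on $J_M(p)^{1/2}V$, and let $Z^\perp=Z-Z^\parallel$. Call $V$ *Gaussian* if, given $p$, the vector $Z^\parallel$ is standard normal on its subspace and independent of $Z^\perp$.

The *defect* of $M$ is the smallest codimension of a Gaussian subspace. The kernel is *classical* if its defect is zero, that is, if $Z\sim\mathcal N(0,I)$ independently of $p$.

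**Definition 3 (Persistent failure).** Take linear rates. The policy *explores linearly* at $M$ if $n/\min_jN_j$ is bounded in $P_M$-probability. Such an $M$ is a point of *persistent failure* if some bounded continuous $g$ satisfies
$$
\int g(z,p)\,\mathcal N(0,I)(dz)=0\ \text{ for all }p,\qquad \liminf_nE_M\,g(Z_n(M),p_n)>0 .
$$

**Definition 4 (Graphs and porous sets).** A *graph of codimension $k$* is a set $\{x+\varphi(x):x\in V\}$, where $V$ is a subspace of codimension $k$ and $\varphi:V\to V^\perp$. It is called continuous, Lipschitz or $C^1$ if $\varphi$ is.

A set $E$ is *porous* if there are $c,r_0>0$ such that every ball $B(x,r)$ with $x\in E$ and $r\le r_0$ contains an open ball of radius $cr$ that misses $E$. A countable union of porous sets is *$\sigma$-porous*.

The following assumption is used only to construct failures.

**Assumption 1 (Idle action).** Every state can be reached from every other state, and some pair $(s^\circ,a^\circ)$ has $s^\circ$ as its only successor.

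### 3.2 Bootstrap Distributional Consistency

**Theorem 1 (Non-classical limits lie on hypersurfaces).** Fix any policy and any rates.

1. At a classical kernel, the conditional law of $Z_n^*$ converges in probability to the limit law of $Z_n(M)$, and the coverage of $\mathcal R_n$ tends to $1-\alpha$. If the kernel is also regular, the coverage of $\mathcal I_n$ tends to $1-\alpha$.
2. The kernels that have a limit law but are not classical lie in countably many continuous graphs of codimension one.
3. With linear rates and $1\le k\le D$, the kernels that have a limit law of defect at least $k$ lie in countably many Lipschitz graphs of codimension $k$.

In a model with one unknown probability, a policy can therefore produce non-classical limits at only countably many parameter values. By taking unions, the theorem also covers rates that depend on $M$ through a countable list. One example is the rate $n$ for optimal actions and $\log n$ for the others.

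*Proof sketch.* The full proof is in Appendix B.

**Step 1 (Invariance).** A subspace is Gaussian exactly when local shifts of the kernel along it leave the limit law of the counts unchanged.

**Step 2 (Comparison).** The law of the counts at time $n$ is a single function of the kernel. If two nearby kernels see nearly the same rescaled version of this function for all large $n$, that version is nearly invariant under their rescaled difference.

**Step 3 (Graphs).** Kernels of the same approximate type therefore cannot approach each other from a non-Gaussian direction. There are countably many types, and each is locally contained in a graph. ∎

For a statement about almost every kernel, only the counts need a limit law.

**Proposition 1.** Fix any policy and rates. Almost every kernel at which $p_n$ converges in distribution in $(0,\infty)^d$ is classical.

We next drop the existence of limits.

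**Theorem 2 (Characterization of persistent failure).**

1. For every policy, the set of points of persistent failure is $\sigma$-porous. It contains every linearly explored kernel at which the coverage of $\mathcal R_n$ has $\limsup<1-\alpha$ or $\liminf>1-\alpha$. The same holds for $\mathcal I_n$ at regular kernels.
2. Under Assumption 1, let $E\subset\Theta$ be any $\sigma$-porous set. There is a policy that explores linearly at every kernel and satisfies
$$
\limsup_nP_M(M\in\mathcal R_n)<1-\alpha\qquad\text{for all }M\in E .
$$

A $\sigma$-porous set is null and meager, but it can have Hausdorff dimension $D$. For example, take the union over $b\ge3$ of the sets whose first coordinate omits one digit in base $b$. So the answer to open problem (i) is yes when limit laws exist, and no in general.

### 3.3 Applications to OPE and OPR

On the exceptional surfaces, the defect controls the error.

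**Proposition 2.** Take linear rates. Suppose $M$ has a limit law of defect $k$ with $\min_jp_j\ge p_0>0$ almost surely. If $M$ is regular, then $(\psi(\hat M)-\psi(M))/\hat\sigma_n$ converges in law to a variable $T$ with
$$
P(|T|>x)\le\sqrt2\,(1+1/p_0)^{k/2}e^{-x^2/4}\qquad(x\ge0).
$$
If $D-k\ge2$, then
$$
\Big|\lim_nP_M(M\in\mathcal R_n)-(1-\alpha)\Big|\le\frac{2k\log(1+1/p_0)}{\sqrt{D-k}} .
$$

By Theorem 1, the defect is at most $k$ outside countably many graphs of codimension $k+1$. In a large model, the bootstrap region thus remains nearly calibrated at ties of low order.

We now answer open problem (ii). Suppose intervals are reported at stopping times $\tau_1\le\tau_2\le\cdots$. Their coverage frequency is
$$
C_K=\frac1K\sum_{m=1}^K\mathbf 1\{\psi(M)\in\mathcal I_{\tau_m}\}.
$$
For $\kappa\ge1$, let $\mathcal X_\kappa$ be the event that every pair is visited infinitely often, every $\tau_m$ is finite, and
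$$
0<\limsup_m2^m\hat\sigma^2_{\tau_m}\le\kappa\liminf_m2^m\hat\sigma_{\tau_m}^2<\infty .
$$

**Theorem 3 (Calibration under every policy).** Fix any policy and any reporting times.

1. For almost every regular $M$, we have $C_K\to1-\alpha$ almost surely under $P_M$ on $\bigcup_\kappa\mathcal X_\kappa$.
2. If $\tau_m=2^m$ and $0<\varepsilon<1$, then for an absolute constant $c>0$,
$$
\dim_H\Big\{M\text{ regular}:P_M\big(\mathcal X_\kappa,\ \limsup_K|C_K-(1-\alpha)|>\varepsilon\big)>0\Big\}\le D-\frac{c\,\varepsilon^2}{\log(2d\kappa/\varepsilon)} .
$$

Two schedules illustrate the theorem at a regular kernel.

- **Report when the variance halves.** Let $\tau_m=\inf\{n:0<\hat\sigma_n^2\le2^{-m}\}$. If every pair is visited infinitely often, then almost surely $\hat\sigma_n\to0$ and $\hat\sigma_{n+1}/\hat\sigma_n\to1$. Hence $\mathcal X_1$ holds, with no further condition on the policy.
- **Report when the sample size doubles.** Let $\tau_m=2^m$. Then $\mathcal X_{1/p_0}$ holds almost surely on the event $\liminf_n\min_jN_j/n\ge p_0$.

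## 4 Sharpness and the RiverSwim Example

One family of policies shows that the results cannot be substantially improved. These policies explore uniformly at random, but sometimes idle for a while, depending on the current estimate.

**Proposition 3.** Suppose Assumption 1 holds. Each of the following is achieved by a policy that explores linearly at every kernel.

1. Given countably many $C^1$ graphs of codimension $k$, every kernel on them has a limit law, with linear rates, of defect at least $k$.
2. If a regular kernel exists, then for some $\kappa$ and $C$ and all small $\varepsilon$, the set in Theorem 3(2) has dimension at least $D-C\varepsilon^2$.
3. At every regular kernel, $\liminf_nP_M(\psi(M)\in\mathcal I_n)<1-\alpha$.

Part 3 explains why Theorem 3 concerns frequencies. For an arbitrary policy, the coverage at fixed sample sizes need not converge to $1-\alpha$ at any regular kernel.

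The six-state RiverSwim model used by Su et al. (2026) has $D=10$. Swimming left in the first state is an idle action, so all our results apply. With linear rates, any learning rule can produce non-classical limits only on countably many nine-dimensional Lipschitz surfaces. Some rule nevertheless makes the bootstrap region undercover persistently on a null set of Hausdorff dimension ten.

## 5 Conclusion

We have determined how large the failure set of the model-based bootstrap can be when the behavior policy is arbitrary. Non-classical limits occupy hypersurfaces, persistent failures occupy $\sigma$-porous sets, and errors in long-run coverage occupy null sets.

The results have limits. They are asymptotic and do not give coverage uniformly over kernels, and a particular structured environment may lie in an exceptional set. The converse in Theorem 2 concerns the region for the whole kernel; for a single value interval with $D>1$, the class of failure sets may be smaller. Finally, the bounds in Theorem 3(2) and Proposition 3(2) differ by a logarithm.

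## Appendix A. Auxiliary Lemmas

We use three elementary facts.

**Tapes.** Under $P_M$, the successors of pair $j$ can be read in order from an infinite i.i.d. sequence with law $M_j$, its *tape*. The tapes are independent. In particular, $\hat M_j\to M_j$ almost surely on $\{N_j\to\infty\}$.

**Likelihood.** On $\mathcal F_n$, the likelihood ratio is $\Lambda=dP_{M'}/dP_M=\prod_{j,t}(M'_{jt}/M_{jt})^{N_{jt}}$ for every policy. Put $\chi_j^2=(M_j'-M_j)^\top\Sigma_j(M)^{-1}(M_j'-M_j)$. Then $\Lambda^2\prod_j(1+\chi_j^2)^{-N_j}$ is a mean-one martingale, so
$$
E_M[\Lambda^2;\ N_j\le c_j\text{ for all }j]\le\exp\Big(\sum_jc_j\chi_j^2\Big).\tag{A.1}
$$

**Linearization.** Near a regular kernel, call row $j$ *relevant* if $v_j>0$. The derivatives of $\psi$ in all other rows vanish there. So for $M',M''$ and $\hat M$ near that kernel,
$$
\psi(M')-\psi(M'')=\nabla\psi(M'')^\top(M'-M'')+O\Big(\sum_{j\text{ relevant}}|M'_j-M''_j|^2\Big),\qquad \hat\sigma_n^2\asymp\max_{j\text{ relevant}}\frac1{N_j}.\tag{A.2}
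$$
The delta method therefore applies however unbalanced the counts are.

### A.1 The Bootstrap Law

**Lemma 1.** Consider any sequence of trajectories with transitions in the given supports, $\min_jN_j\to\infty$ and $\hat M\to M\in\Theta$. Then $Z_n^*\Rightarrow\mathcal N(0,I)$. If $M$ is regular, the endpoints of $\mathcal I_n$ are $\psi(\hat M)\pm(z_\alpha+o(1))\hat\sigma_n$.

*Proof.* Each supported edge $e=(s,a,t)$ has $N_e\to\infty$. Successive bootstrap departures from $s$ use $e$ independently with probability $N_e/N_s$. Put $x_s=1+N_s^*/N_s$.

Apply Kolmogorov's inequality to the first $2^lN_s$ departures, with threshold $\eta2^{l-1}N_e$, and sum over $l\ge0$. With probability at least $1-8/(\eta^2N_e)$,
$$
(1-\eta)x_sN_e\le N_e^*+N_e\le(1+\eta)x_sN_e .
$$
Let $\eta\to0$ slowly enough that this holds for all edges with probability tending to one.

Let $U$ be a nonempty proper set of states. Let $F$ and $F'$ count the observed exits from $U$ and entries into $U$. Some supported edge crosses between $U$ and its complement, and $|F-F'|\le1$, so both counts tend to infinity. The bootstrap exits and entries also differ by at most one. Hence
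$$
(1-\eta)F\min_{s\in U}x_s\le(1+\eta)F'\max_{s\notin U}x_s+2 .
$$
Taking for $U$ the states with the $i$ largest values of $x_s$, for each $i$, gives $\max_sx_s/\min_sx_s\to1$. Since $\sum_sN_sx_s=2n$, every $x_s$ tends to $2$. Thus $N_j^*/N_j\to1$ in probability.

Now $\hat M_j^*$ averages the first $N_j^*$ entries of a bootstrap tape. Kolmogorov's inequality allows us to replace $N_j^*$ by $N_j$, and the central limit theorem gives the first claim. The second follows from (A.2). ∎

### A.2 Local Changes of the Kernel

Let $H_n$ be the diagonal matrix that multiplies the coordinates of row $j$ by $\sqrt{a_j(n)}$. Let $\mathcal G$ be the set of bounded continuous functions $g(z,p)$ that vanish when $p$ is outside some compact subset of $(0,\infty)^d$. With $J=J_M(p)$, put
$$
\Lambda_h(z,p)=\exp\big(z^\top J^{1/2}h-\tfrac12h^\top Jh\big).
$$

**Lemma 2.** Let $M_n\to M\in\Theta$ along a subsequence. There are a further subsequence and a sub-probability measure $\nu$ on $\mathbb R^D\times(0,\infty)^d$ with the following property. For all $g\in\mathcal G$ and $h_n\to h$, the kernels $M_n'=M_n+H_n^{-1}h_n$ satisfy
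$$
E_{M'_n}\,g(Z_n(M'_n),p_n)\to\int g(z-J^{1/2}h,p)\,\Lambda_h\,d\nu .\tag{A.3}
$$
Moreover, $\int\Lambda_h\,d\nu\le1$. If $(Z_n(M_n),p_n)$ converges in law in $\mathbb R^D\times(0,\infty)^d$ under $P_{M_n}$, then $\nu$ is its limit and no further subsequence is needed.

*Proof.* Work under $P_{M_n}$, on the event that $p_n$ lies in a fixed compact subset of $(0,\infty)^d$. There $Z_n=Z_n(M_n)$ is tight, by Kolmogorov's inequality for the tapes. A vague subsequential limit $\nu$ therefore satisfies (A.3) for $h_n=0$.

For zero-sum vectors $x,y$ on $\mathcal S_j$, the sum $\sum_tx_ty_t/M_{jt}$ equals $x^\top\Sigma_j(M)^{-1}y$ in the retained coordinates. Also, $N_{jt}/a_j(n)=p_{n,j}M_{jt}+o_P(1)$. A second-order expansion of the log-likelihood ratio now gives
$$
\frac{dP_{M_n'}}{dP_{M_n}}=\Lambda_h(Z_n,p_n)+o_P(1).
$$
Directly from the definition, $Z_n(M_n')=Z_n-J_M(p_n)^{1/2}h+o_P(1)$. By (A.1), the likelihood ratios are uniformly integrable on the event considered. This proves (A.3). Letting $g$ increase to $1$ gives the last bound. ∎

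### A.3 Gaussian Subspaces

Suppose that $\nu$ is a probability measure, the law of $(Z,p)$. Define $\mu_h(B)=E[\Lambda_h(Z,p);\,p\in B]$.

**Lemma 3.** A subspace $V$ is Gaussian if and only if $\mu_{h+v}=\mu_h$ for all $h\in\mathbb R^D$ and $v\in V$.

*Proof.* The stated equality means that $E[\Lambda_{h+v}\mid p]=E[\Lambda_h\mid p]$ almost surely. The conditional Laplace transform of $Z$ is almost surely finite on a dense set, hence finite and continuous everywhere. So the condition is equivalent to the following identity, for almost every $p$, all $x\in\mathbb R^D$ and all $y\in J^{1/2}V$:
$$
E[e^{(x+y)^\top Z}\mid p]=E[e^{x^\top Z}\mid p]\,e^{x^\top y+|y|^2/2}.
$$
Taking $x\perp J^{1/2}V$ shows that $V$ is Gaussian. Conversely, if $V$ is Gaussian, integrating out $Z^\parallel$ gives the identity. ∎

## Appendix B. Proof of Theorem 1

**Part 1.** The claims about $Z_n^*$ and $\mathcal R_n$ follow from Lemma 1. By (A.2),
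$$
\frac{\psi(\hat M)-\psi(M)}{\hat\sigma_n}=u_n(p_n)^\top Z_n(M)+o_P(1),\tag{B.1}
$$
where $u_n(p)$ is the unit vector along $J_M(p)^{-1/2}H_n^{-1}\nabla\psi(M)$. Every subsequence has a further subsequence on which the direction of $H_n^{-1}\nabla\psi(M)$ converges. Along it, (B.1) converges in law to $u(p)^\top Z$ for a unit vector $u(p)$, and this is standard normal. Lemma 1 then gives the coverage of $\mathcal I_n$.

We prove parts 2 and 3 in four steps.

**Step 1: Encoding the law of the counts.** Choose continuous functions $\varphi_1,\varphi_2,\ldots$ on $(0,\infty)^d$ that have compact support, are bounded by one, and determine finite measures. Define $\ell^1$-valued maps
$$
f_n(M')=\big(2^{-i}E_{M'}\varphi_i(p_n)\big)_i,\qquad f^M(h)=\Big(2^{-i}\int\varphi_i\,d\mu_h\Big)_i .
$$
If $M$ has a limit law, Lemma 2 gives $f_n(M+H_n^{-1}h_n)\to f^M(h)$ whenever $h_n\to h$. Thus $f^M$ is continuous and the convergence is locally uniform.

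Call $w$ a *period* if $f^M(\cdot+w)=f^M$. Let $V_M$ be the largest subspace consisting of periods. By Lemma 3, the defect of $M$ is the codimension of $V_M$.

**Step 2: Countably many classes.** Take positive integers $q,n_0$, and take $f$ from a countable dense set of continuous maps $\{|h|\le2q+1\}\to\ell^1$. The *class* $E(q,n_0,f)$ consists of the $M$ for which
$$
M+H_n^{-1}h\in\Theta\quad\text{and}\quad\|f_n(M+H_n^{-1}h)-f(h)\|\le1/q
$$
for all $n\ge n_0$ and $|h|\le2q+1$. Its *forbidden set* is the open set
$$
O=\{w:\ |w|<q+1,\ \|f(h+w)-f(h)\|>2/q\text{ for some }|h|\le q\}.
$$
If $w=H_n(M'-M)$, then $M'+H_n^{-1}h=M+H_n^{-1}(h+w)$. By the triangle inequality, any two members $M,M'$ of the class satisfy
$$
H_n(M'-M)\notin O\qquad\text{for all }n\ge n_0.\tag{B.2}
$$

Let $M$ have a limit law. For each $q$, it belongs to a class whose $f$ is uniformly within $1/(2q)$ of $f^M$. The forbidden set of that class contains
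$$
O_q^M=\{w:\ |w|<q+1,\ \|f^M(h+w)-f^M(h)\|>3/q\text{ for some }|h|\le q\}.
$$
These open sets increase with $q$, and their union is the set of non-periods of $f^M$.

**Step 3: General rates.** If $M$ is not classical, $f^M$ is not constant. So $te_i$ is a non-period for some coordinate vector $e_i$ and some $t>0$. Hence $M$ lies in a class whose forbidden set contains a box $\{w:|w-te_i|_\infty\le\delta\}$.

Fix such a class. For $r>0$, let $n(r)$ be the first $n$ with $(H_n)_{ii}\,r\ge t$. Since the ratios of successive rates tend to one, there is $r_0>0$ such that $n(r)\ge n_0$ and $(H_{n(r)})_{ii}\,r\le t+\delta$ for all $r\le r_0$.

Suppose two members of the class differ by $r\in(0,r_0]$ in coordinate $i$. By (B.2), they differ by more than $\delta/\|H_{n(r)}\|$ in some other coordinate. This bound is positive and nondecreasing in $r$. So on any part of the class with diameter at most $r_0$, coordinate $i$ is a uniformly continuous function of the others. Extending that function to the closure of its domain, and then by Tietze's theorem, proves part 2.

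**Step 4: Linear rates.** Suppose the defect is at least $k$. Choose a subspace $V\supset V_M$ of codimension $k$. Let $\mathcal U$ be the compact set of unit vectors $u$ with $|\Pi_{V^\perp}u|\ge|\Pi_Vu|$, where $\Pi$ denotes orthogonal projection.

Each $u\in\mathcal U$ lies outside $V_M$, so some positive multiple of it is a non-period. By compactness, a single set $O_q^M$ meets the ray through every $u\in\mathcal U$. Thus $M$ lies in a class whose forbidden set $O$ meets all these rays.

Fix such a class, together with one such $V$. By compactness again, there is $\delta>0$ such that every $u\in\mathcal U$ has a number $t_u\ge\delta$ with $tu\in O$ for all $t\in[t_u,t_u+\delta]$.

Suppose two members satisfy $M'-M=ru$ with $u\in\mathcal U$ and $0<r\le\delta/\sqrt{n_0}$. The sequence $(r\sqrt n)_{n\ge n_0}$ starts at or below $\delta$, has increments at most $\delta$, and is unbounded. It therefore enters $[t_u,t_u+\delta]$, contradicting (B.2).

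So on every part of the class with diameter at most $\delta/\sqrt{n_0}$,
$$
|\Pi_{V^\perp}(M'-M)|\le|\Pi_V(M'-M)| .
$$
By Lipschitz extension, each such part lies in a Lipschitz graph over $V$. This proves part 3. ∎

## Appendix C. Proof of Theorem 2

### C.1 Failure Sets Are $\sigma$-Porous

**Step 1: Reduction.** Suppose the miss probability of $\mathcal I_n$ has $\liminf>\alpha$ at a linearly explored regular kernel. With linear rates, the unit vector in (B.1) is a fixed function $u(p)$. Take a continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ on $\{|x|\ge z_\alpha-\eta\}$ and $0$ on $\{|x|\le z_\alpha-2\eta\}$. By Lemma 1 and (B.1), the function $\chi(u(p)^\top z)$, minus its Gaussian mean, satisfies Definition 3 for small $\eta$. Overcoverage is handled by reversing the roles of the two sets, and $\mathcal R_n$ by using $|z|^2$.

For a function $g$, write $\bar g(p)=\int g(z,p)\,\mathcal N(0,I)(dz)$. Under linear exploration, $(Z_n,p_n)$ is tight. We may therefore cut off the function in Definition 3 in $z$ and in $p$, approximate it uniformly, and recenter it. This yields a witness of the form $g_0-\bar g_0$, where $g_0$ belongs to a fixed countable dense subset of $C_c(\mathbb R^D\times(0,\infty)^d)$.

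It thus suffices to show that
$$
E=\{M\in\mathsf B:\ E_Mg(Z_n(M),p_n)\ge\varepsilon\text{ for all }n\ge n_0\}
$$
is porous whenever $\mathsf B\subset\Theta$ is compact, $\varepsilon>0$, $g\in\mathcal G$ and $\bar g=0$.

**Step 2: Rescaling.** Suppose $E$ is not porous. Then there are $M_i\in E$ and $r_i\le1/i$ such that every ball of radius $r_i/i^2$ inside $B(M_i,r_i)$ meets $E$. Put $n_i=\lceil(i/r_i)^2\rceil$. Every $h\in\mathbb R^D$ is then a limit of points $h_i\in\sqrt{n_i}(E-M_i)$.

Pass to a subsequence with $M_i\to M\in\mathsf B$ and apply Lemma 2. We obtain
$$
\int g(z-J^{1/2}h,p)\Lambda_h\,d\nu\ge\varepsilon\qquad\text{for every }h\in\mathbb R^D.\tag{C.1}
$$

**Step 3: Averaging.** Consider the measure $\mathcal N(0,s^2I)(dh)\,\Lambda_h\,d\nu$. Its $h$-marginal is dominated by $\mathcal N(0,s^2I)$. Given $(z,p)$, the vector $h$ is Gaussian with mean $\bar h=(J+s^{-2}I)^{-1}J^{1/2}z$ and covariance $(J+s^{-2}I)^{-1}$. Hence, conditionally,
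$$
z-J^{1/2}h\sim\mathcal N\big(s^{-2}J^{-1/2}\bar h,\ (I+s^{-2}J^{-1})^{-1}\big).
$$
The matrix $J^{-1}$ is bounded on the support of $g$. There this law is within $Cs^{-2}(1+|\bar h|)$ of $\mathcal N(0,I)$ in total variation. By Jensen's inequality, the integral of $|\bar h|$ is at most $s\sqrt D$.

Since $\bar g=0$, averaging (C.1) gives $\varepsilon\le C'/s$ for all $s\ge1$. This contradiction proves part 1. ∎

### C.2 Policies That Pause

Suppose Assumption 1 holds. The *base chain* chooses actions uniformly at random. Let $\tilde M_t$ be its fitted kernel after $t$ steps, let $\bar p$ be its stationary pair frequencies, and put $\Sigma=J_M(\bar p)^{-1}$. The ergodic theorem and the martingale central limit theorem give
$$
\sqrt t\,(\tilde M_{\lfloor\lambda t\rfloor}-M)\Rightarrow\Sigma^{1/2}W(\lambda)/\lambda,\qquad \lambda\in[1,4],\tag{C.2}
$$
as processes, where $W$ is a standard Brownian motion in $\mathbb R^D$.

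Given a phase $U$, divide time into windows $[b_m,2b_m)$, where $b_m=2^{m+U}$ and $m\ge4$. Put $t_m=\lfloor b_m/4\rfloor$. At the start of window $m$, toss a coin $\xi_m\in\{0,1\}$ with success probability $\phi_m(\tilde M_{t_m})$. The functions $\phi_m$ will be chosen later. Within the window, set
$$
t(n)=\Big\lfloor\frac n2-\frac{\xi_m}4\min(n-b_m,\,2b_m-n)\Big\rfloor ,
$$
and set $t(n)=\lfloor n/2\rfloor$ before the first window.

At time $n$, the policy takes the idle action if the state is $s^\circ$ and it has already made at least $t(n+1)$ base steps. Otherwise it makes a base step.

The increments of $t(n)$ are $0$ or $1$. By induction, the number of base steps by time $n$ lies between $t(n)$ and the first visit of the base chain to $s^\circ$ at or after $t(n)$. In particular, $\tilde M_{t_m}$ is available when the coin is tossed. Return times have geometric tails, so the number of base steps is $t(n)+O(\log n)$ almost surely. The policy therefore explores linearly. Idle steps do not affect $Z_n$, since the idle row has no free coordinate.

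Write $n=xb_m$ with $x\in[1,2)$. Up to $o(1)$, the ratio $t(n)/t_m$ equals $\lambda_{\xi_m}$, where
$$
\lambda_0=2x,\qquad\lambda_1=2x-\min(x-1,2-x).
$$
Put $\beta(x)=1/\lambda_1-1/\lambda_0$, which is positive for $1<x<2$.

Let $\mathsf C$ be the limiting acceptance set for $Z_n$. It is a centered ball for $\mathcal R_n$, and a slab $\{|u^\top z|\le z_\alpha\}$ for $\mathcal I_n$ at a regular kernel. With $G\sim\mathcal N(0,I)$, define
$$
I_i=\mathbf 1\{W(\lambda_i)/\sqrt{\lambda_i}\in\mathsf C\},\qquad \Gamma=\Sigma^{1/2}E[(I-GG^\top)\mathbf 1_{\mathsf C}(G)]\,\Sigma^{1/2}.
$$
The expectation is a positive multiple of $I$ for the ball, and of $uu^\top$ for the slab.

**Lemma 4.** Fix $U$ and $R>0$. Suppose that along a sequence of windows, with probability tending to one, the coin has success probability $\Phi_m(\sqrt{t_m}\,\tilde M_{t_m}/R)$. Suppose the functions $\Phi_m:\mathbb R^D\to[0,1]$ have uniformly bounded derivatives up to order three, and put $y_m=\sqrt{t_m}\,M/R$. Then the coverage at time $n=xb_m$, minus $1-\alpha$, equals
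$$
E\big[\Phi_m(y_m+R^{-1}\Sigma^{1/2}W(1))\,(I_1-I_0)\big]+o(1)\tag{C.3}
$$
$$
=-\frac{\beta(x)}{2R^2}\operatorname{tr}\big(\Gamma\,\nabla^2\Phi_m(y_m)\big)+O(R^{-3})+o(1).\tag{C.4}
$$
The constant in $O(R^{-3})$ depends only on $D$ and on bounds for the derivatives and $\|\Sigma\|$.

*Proof.* Condition on the base chain and average over the coin. Then (C.3) follows from (C.2), Lemma 1 and $EI_0=1-\alpha$. To see that the error tends to zero uniformly, pass to subsequences on which $x$ converges and, by Arzelà–Ascoli, $\Phi_m(y_m+\cdot)$ converges locally uniformly.

For (C.4), expand $\Phi_m$ at $y_m$. The constant term vanishes because $EI_1=EI_0$. The linear term vanishes by the symmetry $W\mapsto-W$. For the quadratic term, use that for $\lambda\ge1$ and $G=W(\lambda)/\sqrt\lambda$,
$$
E[W(1)W(1)^\top\mid G]=I+(GG^\top-I)/\lambda .\qquad∎
$$

We also need a **selection rule**. Given closed sets $E_1,E_2,\ldots$, select in window $m$ the smallest $i\le m$ with $\operatorname{dist}(\tilde M_{t_m},E_i)\le t_m^{-1/4}$. Do not pause if there is none. If $M\in\bigcup_iE_i$, then with probability tending to one the rule selects the first set that contains $M$.

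### C.3 Every $\sigma$-Porous Set Is Contained in a Failure Set

Closures and subsets of porous sets are porous. So $E$ is covered by countably many compact porous sets $E_i\subset\Theta$. Take $U$ uniform on $[0,1)$ and use the selection rule. It remains to design the coin for one set $E_i$.

For a constant $R$ to be chosen, let $Y_m$ be the set of points of $\mathbb Z^D$ at distance at least one from $\sqrt{t_m}E_i/R$. Define a sum of Hopf barriers,
$$
\Phi_m(y)=c_0\sum_{w\in Y_m}e^{-\theta|y-w|^2}.
$$
Here $c_0=c_0(\theta,D)$ is chosen so that even the sum over all of $\mathbb Z^D$ is at most one. The derivatives of $\Phi_m$ are bounded independently of $m$ and $R$. Moreover,
$$
\operatorname{tr}\big(\Gamma\nabla^2e^{-\theta|y-w|^2}\big)=\big(4\theta^2(y-w)^\top\Gamma(y-w)-2\theta\operatorname{tr}\Gamma\big)e^{-\theta|y-w|^2}.
$$
For the region $\mathcal R_n$, the matrix $\Gamma$ is bounded and uniformly positive definite on $E_i$. Choose $\theta$ so that the bracket is at least one whenever $|y-w|\ge1$.

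Let $M\in E_i$, and let $c$ be the porosity constant of $E_i$. Every $w\in Y_m$ satisfies $|y_m-w|\ge1$, so every term contributes positively. For large $m$, the ball of radius $(1+\sqrt D)/c$ around $y_m$ contains a ball of radius $1+\sqrt D$ that misses the rescaled set. It therefore contains a point of $Y_m$. Consequently
$$
\operatorname{tr}\big(\Gamma\nabla^2\Phi_m(y_m)\big)\ge c_1>0,
$$
where $c_1$ does not depend on $R$.

For each large $n$, $\log_2x$ is uniform on $[0,1)$. Averaging (C.4) over $U$, by dominated convergence, gives
$$
\limsup_nP_M(M\in\mathcal R_n)\le1-\alpha-c_2R^{-2}+CR^{-3}
$$
whenever $E_i$ is the first set containing $M$. Choosing $R=R_i$ large proves part 2. ∎

## Appendix D. Proof of Theorem 3

The regular kernels form an open set. It suffices to treat $M$ in the interior of a closed ball $\mathsf B$ contained in that set. Write
$$
\psi_m=\psi(\hat M_{\tau_m}),\qquad s_m=\hat\sigma_{\tau_m},\qquad T_m=(\psi_m-\psi(M))/s_m .
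$$
The idea is to check each interval against a later estimate. Miscalibration then becomes an event about the data alone, and that event is exponentially unlikely under a uniform prior.

**Step 1: A bound at every regular kernel.** We claim that, for an absolute constant $C_0\ge1$, almost surely on $\mathcal X_\kappa$,
$$
\limsup_K\frac1K\sum_{m\le K}|T_m|\le C_0d\sqrt\kappa.\tag{D.1}
$$

For a relevant row $j$, project the centered indicator vectors on its tape onto $\nabla_j\psi(M)/\sqrt{v_j}$. Let $S_j(i)$ be the resulting random walk, whose increments have variance one. By (A.2) and the law of the iterated logarithm,
$$
|T_m|\le\sum_{j\text{ relevant}}\frac{\sqrt{v_j}}{s_m}\,\frac{|S_j(N_j)|}{N_j}+o(1).
$$
Let $\underline c=\liminf_m2^ms_m^2$, and choose integers $m_j$ with $2^{m_j}\le v_j/(2\kappa\underline c)<2^{m_j+1}$. For large $m$, we have $N_j\ge2^{m+m_j}$ and $v_j/s_m^2\le8\kappa2^{m+m_j}$. Hence
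$$
|T_m|\le\sqrt{8\kappa}\sum_jW_j(m+m_j)+o(1),\qquad W_j(l)=2^{l/2}\sup_{i\ge2^l}\frac{|S_j(i)|}i .
$$

Put $\zeta_0=|S_j(1)|$ and $\zeta_r=2^{-r/2}\max_{2^{r-1}<i\le2^r}|S_j(i)-S_j(2^{r-1})|$ for $r\ge1$. These variables are independent, and Doob's inequality gives $E\zeta_r^2\le2$. Splitting the walk into dyadic blocks gives
$$
W_j(l)\le2\sum_{r\ge0}2^{-|l-r|/2}\zeta_r .
$$
By the strong law, $\limsup_KK^{-1}\sum_{r\le K}\zeta_r\le\sqrt2$ and $\zeta_r=o(r)$ almost surely. This proves (D.1).

**Step 2: A uniform prior.** Let $\mathbb Q$ be the joint law under which $M$ is uniform on $\Theta$ and the data follow $P_M$. The policy cancels from Bayes' formula. So at any finite stopping time, the posterior rows are independent Dirichlet vectors with parameters $(N_{jt}+1)_{t\in\mathcal S_j}$.

Write these vectors as normalized Gamma variables, and apply the central limit theorem and (A.2). The posterior law of $T_m$ tends to $\mathcal N(0,1)$ along every sequence of count tables with $\hat M\in\mathsf B$ and $\min_jN_j\to\infty$.

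Fix $\eta=\varepsilon/10$. There is therefore a constant $N_0$ such that, on
$$
G_m=\{\tau_m<\infty,\ \hat M_{\tau_m}\in\mathsf B,\ \min_jN_j(\tau_m)\ge N_0\},
$$
the $\mathbb Q$-law of $T_m$ given $\mathcal F_{\tau_m}$ is within $\eta$ of $\mathcal N(0,1)$ in Kolmogorov distance.

**Step 3: An observable test.** Put $b=C_0d\sqrt\kappa/\eta$, $\rho=\eta/b$ and $L=\lceil\log_2(2\kappa/\rho^2)\rceil$. Define
$$
T_m'=\frac{\psi_m-\psi_{m+L}}{s_m}=T_m-\frac{s_{m+L}}{s_m}T_{m+L},\qquad G_m'=G_m\cap G_{m+L}\cap\{s_{m+L}\le\rho s_m\}.
$$
On $G_m'\cap\{|T_{m+L}|\le b\}$, we have $|T_m'-T_m|\le\eta$. The indicators
$$
U_m^+=\mathbf 1\{G_m',\ |T_m'|\le z_\alpha+2\eta\},\qquad U_m^-=\mathbf 1\{G_m',\ |T_m'|\ge z_\alpha-2\eta\}
$$
are $\mathcal F_{\tau_{m+L}}$-measurable. Applying Step 2 at $\tau_m$ and at $\tau_{m+L}$, and using $b\ge1/\eta$, gives
$$
E_{\mathbb Q}[U_m^+\mid\mathcal F_{\tau_m}]\le1-\alpha+8\eta,\qquad E_{\mathbb Q}[U_m^-\mid\mathcal F_{\tau_m}]\le\alpha+8\eta .
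$$

Let $\mathcal B_K$ be the event that $\sum_{m\le K}U_m^+\ge K(1-\alpha+9\eta)$ or $\sum_{m\le K}U_m^-\ge K(\alpha+9\eta)$. The Azuma–Hoeffding inequality, applied to each residue class of $m$ modulo $L$, yields
$$
\mathbb Q(\mathcal B_K)\le2L\exp\big(-2\eta^2\lfloor K/L\rfloor\big).\tag{D.2}
$$

**Step 4: Almost every kernel.** Almost surely under $P_M$, on $\mathcal X_\kappa$, the following hold.

- The event $G_m'$ occurs for all large $m$.
- By (D.1), the indices with $|T_{m+L}|>b$ have upper density at most $\eta$.
- By Lemma 1, for large $m$, coverage implies $|T_m|\le z_\alpha+\eta$ and a miss implies $|T_m|\ge z_\alpha-\eta$.

Hence $\limsup_K|C_K-(1-\alpha)|\le10\eta=\varepsilon$, unless $\mathcal B_K$ occurs infinitely often. By (D.2) and Fubini's theorem, $\sum_KP_M(\mathcal B_K)<\infty$ for almost every $M$. The Borel–Cantelli lemma, applied for countably many $\varepsilon$ and $\kappa$, proves part 1.

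**Step 5: Dimension.** Let $\tau_m=2^m$. By Step 4 and Borel–Cantelli, every exceptional $M$ in the interior of $\mathsf B$ lies in infinitely many of the sets
$$
E_K=\{M\in\mathsf B:P_M(\mathcal B_K)\ge K^{-2}\}.
$$
The event $\mathcal B_K$ depends only on the first $2^{K+L}$ transitions. Put $r_K=2^{-(K+L)/2}$. For large $K$, $M\in\mathsf B$ and $|M'-M|\le r_K$, Cauchy–Schwarz and (A.1) give
$$
P_M(\mathcal B_K)^2\le C\,P_{M'}(\mathcal B_K).
$$
Integrating over disjoint balls shows that a maximal $2r_K$-separated subset of $E_K$ has at most $CK^4r_K^{-D}\,\mathbb Q(\mathcal B_K)$ points. So $E_K$ is covered by that many balls of radius $2r_K$.

By (D.2), the series $\sum_KK^4r_K^{s-D}\,\mathbb Q(\mathcal B_K)$ converges for every $s>D-4\eta^2/(L\log2)$. For such $s$, the set $\limsup_KE_K$ has zero $s$-dimensional Hausdorff measure. Since $L$ is at most an absolute multiple of $\log(2d\kappa/\varepsilon)$, part 2 follows. ∎

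## Appendix E. Proofs of Propositions

### E.1 Proof of Proposition 1

For positive integers $q,n_0$ and for $y$ in a countable dense subset of $\ell^1$, consider the relatively closed set
$$
E=\{M\in\Theta:\|f_n(M)-y\|\le1/q\text{ for all }n\ge n_0\}.
$$
Saks' strong density theorem says that a measurable set has density one at almost all of its points, along arbitrary shrinking rectangles with sides parallel to the axes. So almost every $M$ is such a density point of every set $E$ that contains it.

Suppose also that $p_n$ converges in law in $(0,\infty)^d$ at $M$. Then $(Z_n,p_n)$ is tight, and for each $q$ the kernel $M$ lies in some $E$. By density, every $h$ is a limit of points $h_n\in H_n(E-M)$.

Take any subsequential limit of $(Z_n,p_n)$, and form $f^M$ from it. Lemma 2 gives $\|f^M(h)-y\|\le1/q$ for all $h$. Since $q$ is arbitrary, $f^M$ is constant. By Lemma 3, $Z$ is standard normal and independent of $p$. All subsequential limits therefore coincide, and $M$ is classical. ∎

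### E.2 Proof of Proposition 2

Let $V$ be a Gaussian subspace of codimension $k$. For $h\in V^\perp$, let $B_ph$ be the component of $J_M(p)^{1/2}h$ orthogonal to $J_M(p)^{1/2}V$. Then
$$
|B_ph|^2=\min_{v\in V}(h+v)^\top J_M(p)(h+v).
$$
Choose coordinates on $V^\perp$ in which this form equals $|h|^2$ at $p=(1,\ldots,1)$. Since $p_0\le p_j\le1$, the eigenvalues of $B_p^\top B_p$ lie in $[p_0,1]$.

Integrating out $Z^\parallel$ in the inequality $E\Lambda_h\le1$ gives
$$
E\exp\big((Z^\perp)^\top B_ph-\tfrac12|B_ph|^2\big)\le1 .
$$
Averaging over $h\sim\mathcal N(0,I/p_0)$ turns the integrand into
$$
\det(I+B_p^\top B_p/p_0)^{-1/2}\exp\big(\tfrac12(Z^\perp)^\top B_p(B_p^\top B_p+p_0I)^{-1}B_p^\top Z^\perp\big).
$$
Because $Z^\perp$ lies in the range of $B_p$, we conclude that
$$
Ee^{|Z^\perp|^2/4}\le(1+1/p_0)^{k/2}.\tag{E.1}
$$

By (B.1), $T=u(p)^\top Z$. Cauchy–Schwarz gives $T^2\le\xi^2+|Z^\perp|^2$, where $\xi$ is standard normal and independent of $Z^\perp$. Since $Ee^{\xi^2/4}=\sqrt2$, Markov's inequality proves the first claim.

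Let $F$ be the $\chi^2_{D-k}$ distribution function, and let $q$ be the $1-\alpha$ quantile of $\chi^2_D$. The limiting coverage of $\mathcal R_n$ is $EF(q-|Z^\perp|^2)$, whereas $1-\alpha=EF(q-\chi_k^2)$. Both are at most $F(q)$, and $F'\le(D-k)^{-1/2}$ when $D-k\ge2$. Their difference is thus at most
$$
\frac{\max(E|Z^\perp|^2,\,k)}{\sqrt{D-k}} .
$$
Jensen's inequality and (E.1) bound the numerator by $2k\log(1+1/p_0)$. ∎

### E.3 Proof of Proposition 3

We use the policies of Section C.2.

**Part 1.** Take $U$ uniform, and apply the selection rule to the graphs $E_i$. When $E_i$ is selected, use
$$
\phi_m(y)=\exp\big(-t_m\operatorname{dist}(y,E_i)^2\big).
$$
Let $\mathsf T$ be the tangent space at $M$ of the first graph that contains $M$. By (C.2), the coin probability converges, jointly with the errors, to $\exp(-\operatorname{dist}(\Sigma^{1/2}W(1),\mathsf T)^2)$. The law of $x$ does not depend on $n$, so $M$ has a limit law.

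For a pair $j$ other than the idle one, the limit is $p_j=\bar p_j\lambda_\xi/(4x)$. Almost surely, this is below $\bar p_j/2$ exactly when the policy pauses. By Lemma 2, $\mu_h$ is the limit law of $p_n$ under $M+h/\sqrt n$. The same central limit theorem, applied under these kernels, gives
$$
\mu_h\{p_j<\bar p_j/2\}=E\exp\Big(-\operatorname{dist}\big(h/(2\sqrt x)+\Sigma^{1/2}W(1),\,\mathsf T\big)^2\Big).
$$
This is positive at $h=0$ and tends to zero along every line through the origin that is not contained in $\mathsf T$. Hence $V_M\subset\mathsf T$, and the defect is at least $k$.

For the other two parts, fix $b_m=\frac23\,2^m$, so that $n=2^m$ corresponds to $x=3/2$. For the interval $\mathcal I_n$, the matrix $\Gamma$ is nonzero and positive semidefinite. So $\Gamma_{ii}>0$ for some coordinate $i$. Write $M^{(i)}$ for that coordinate of $M$.

**Part 2.** Choose a small closed cube of regular kernels on which $\Gamma_{ii}$ is bounded below. Use
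$$
\phi_m(y)=\tfrac12\big(1+\cos(2\pi4^{l-l_0}y^{(i)})\big)\qquad\text{for }m=4l,
$$
and $\phi_m=0$ otherwise. This has the form required by Lemma 4, with $R=4^{l_0}$.

Expand the cosine of a sum in (C.3). The sine term vanishes by symmetry, so the coverage at $n=2^{4l}$ is
$$
1-\alpha+c(M)\cos(2\pi4^{l-l_0}M^{(i)})+o(1).
$$
For $l_0$ large, the expansion (C.4) gives $c(M)\ge c_0>0$ throughout the cube. At the other reporting times, the coverage tends to $1-\alpha$.

For $0<\delta<1$, let $Y\in[0,1]$ have independent base-4 digits with probabilities $\frac14(1-\delta,1+\delta,1+\delta,1-\delta)$. Conditioning on the first digit gives
$$
E\cos2\pi Y=-\tfrac\delta2\,E\big[\cos(\pi Y/2)+\sin(\pi Y/2)\big]\le-\tfrac\delta2 .
$$
By Birkhoff's theorem, the averages of $\cos(2\pi4^ly)$ converge to this value on a set of full measure for $Y$. Every such set has Hausdorff dimension at least the digit entropy divided by $\log4$ (Billingsley, 1965), which is at least $1-\delta^2$. The set of all $y$ with this limit is invariant under changes of finitely many digits, so the same bound holds inside every interval.

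Hence, on a subset of the cube of dimension at least $D-\delta^2$,
$$
\lim_KE_MC_K\le1-\alpha-c_0\delta/8 .
$$
By Fatou's lemma, $\liminf_KC_K\le1-\alpha-c_0\delta/8$ with positive probability. Also, $\mathcal X_\kappa$ holds almost surely, with one $\kappa$ for the whole cube. Taking $\delta=9\varepsilon/c_0$ proves part 2.

**Part 3.** Let $(i_l,R_l)$ take each value in $\{1,\ldots,D\}\times\mathbb N$ infinitely often. In the windows $m=3l,3l+1,3l+2$, use
$$
\phi_m(y)=\tfrac12\Big(1+\cos\big(\sqrt{t_{3l}}\,y^{(i_l)}/R_l+2\pi m/3\big)\Big).
$$
Fix a regular $M$ and a coordinate $i$ with $\Gamma_{ii}>0$. Along the triples with $(i_l,R_l)=(i,R)$, formula (C.4) shows that the coverage error at $n=2^m$ is
$$
\frac{\beta(3/2)\,\Gamma_{ii}}{4R^2}\,\frac{t_{3l}}{t_m}\cos\big(\sqrt{t_{3l}}\,M^{(i)}/R+2\pi m/3\big)+O(R^{-3})+o(1).
$$
Here $t_{3l}/t_m\ge\frac14-o(1)$, and one of the three cosines in each triple is at most $-\frac12$. For $R$ large enough, the coverage is therefore below $1-\alpha$ by a fixed amount infinitely often. ∎
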